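# Device Sampling with Offloading for Federated Learning: A Square-Root Law for Efficient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning (FedL) server can often afford to train on only a few devices. Device-to-device (D2D) offloading lets those devices collect data from their neighbors. Wang et al. posed the problem of choosing the devices and the offloading jointly, and addressed it with a learned heuristic. We determine how well an efficient algorithm can solve this problem when accuracy is measured in the worst case over the data. Let $\rho(S)$ be the smallest gradient error that $S$ devices can guarantee on a given network with $n$ datapoints. For every topology and all processing and transmit budgets, we give a polynomial-time algorithm that samples at most $3r$ devices and has error $O(\rho(S)+\sqrt S/r+n^{-1/2})$, simultaneously for all $S$. Hence, if each device can process at most $B$ datapoints, $O(S\sqrt B)$ devices match the best design for $S$ devices, up to a constant factor and the statistical error $n^{-1/2}$. We then prove that the factor $\sqrt B$ is optimal under the strongish planted clique hypothesis, even for algorithms that know every gradient. A factor polynomial in $B$ is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

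## I. Introduction

FedL trains a machine learning (ML) model by averaging models computed on edge devices [3]. In a large wireless network only a small sample of the devices can take part, and the data in that sample may represent the network poorly.

Wang et al. [1] proposed to repair this by letting unsampled devices offload data to trusted neighbors in the sample. They bounded the gap to centralized training in terms of the mismatch between the sampled gradient and the full gradient. They noted that the joint optimization is NP-hard. They therefore trained a graph convolutional network (GCN) on exhaustively solved ten-device networks and applied it to larger ones. Neither [1] nor its extension [2] compares the resulting sample with the best possible one.

This leaves a basic question open: *how much of the benefit of offloading can an efficient algorithm obtain?* We show that the answer is the square root. Independent sampling needs about $\varepsilon^{-2}$ devices to guarantee mismatch $\varepsilon$. If the best offloading design needs only $S$ devices, our algorithm reaches mismatch $O(\varepsilon)$ with $O(\sqrt S/\varepsilon)$ devices, the geometric mean of the two numbers. Under a known complexity hypothesis, no efficient method can improve the resulting factor $\sqrt B$, whether it is learned or designed by hand.

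### A. Related Work

Device selection without offloading has been approached through clustering [4], importance sampling [5], and submodular surrogates [6]. With offloading, a sampled device can represent many different mixtures of its neighbors' data, and we know of no earlier approximation guarantee. The generic bound is Maurey's sampling lemma [7]. It adds an error $r^{-1/2}$ with $r$ devices, and so loses a factor $B$ in our setting.

Our criterion is the worst-case expected error of Chen, Valiant and Valiant [8], in its semidefinite form. They optimize the estimator for a given sampling distribution, whereas we also optimize the distribution, over exponentially many samples. Related design problems arise in quadrature on graphs [9] and in experiments with network interference [10].

Our algorithm builds on known tools. Its rounding follows balanced sampling [11] and sub-isotropic rounding [12]. Matching the leading principal components exactly is used in kernel quadrature [13]. Our key inequality combines the spectral bound for $k$-means [14] with tensor squaring, a technique familiar from unique games on expanders [15]. What is new is the use of these tools to compete with the optimal design on every network.

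Sparse approximation is hard for a given set of vectors [16], and planted cliques have been used to show that restricted isometry is hard to certify [17]. These results do not give our lower bound, which needs a hidden design that works for *all* data at once. Our reduction starts from the randomized graph product analyzed by Manurangsi, Rubinstein and Schramm [18] and adds a new embedding into D2D networks.

### B. Motivating Toy Example

Suppose one car can collect only daytime images from its neighbors, and another only nighttime images. Each has a biased gradient, but the biases cancel, so the pair is a good sample. When all biases lie in a few directions, linear algebra finds a set in which they cancel. When they are scattered over many directions, the search resembles subset sum.

Scattered biases, however, must be small if a good design exists. A design that works for all gradients $\mathbf g_j$ also works for the matrices $\mathbf g_j\mathbf g_j^\top$, and there opposite biases add up. Take $S=2$ and $\rho(2)\approx B^{-1/2}$. The scattered bias then has squared norm at most about $B^{-1/2}$. Averaging over $\sqrt B$ devices reduces this to $1/B$ without any search for cancellations. Our hard networks have scattered biases of exactly this order.

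### C. Outline and Summary of Contributions

- We formulate a worst-case version of joint sampling and offloading, and relate its objective to FedL accuracy (Sec. II).
- We give a convex relaxation and a rounding procedure that lose only a factor $O(\sqrt B)$ in the number of devices, on every network (Sec. III).
- We prove a matching conditional lower bound, and a polynomial lower bound assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Sec. IV).

## II. System and Optimization Model

### A. Edge Device Model

There are $N$ devices and $n$ datapoints. Datapoint $j$ belongs to device $o(j)$, and a device may own any number of datapoints, including none. Device $i$ can train on at most $B_i$ datapoints and can transmit at most $\Psi_i$. These budgets are integers between $0$ and $nN$. A device with $B_i=0$ is a straggler. We write $B=\max_iB_i$.

### B. Network Topology and Offloading Model

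A directed graph specifies the trusted D2D links. An *assignment* $e=(j,i)$ places datapoint $j$ on a device $i$ with $B_i\ge1$. It is allowed if $i=o(j)$, or if there is a link from $o(j)$ to $i$ and $\Psi_{o(j)}\ge1$. We assume that some assignment is allowed. Let $\mathcal I_i$ be the allowed assignments to $i$. Let $\mathcal O_i$ be those that move a datapoint of $i$ to another device.

For a vector $\mathbf x\ge0$ on the allowed assignments, put
$$a_i=\sum_jx_{j,i},\qquad q_j=\sum_ix_{j,i}.$$

**Definition 1** (Plans and designs). A *plan* is a probability vector $\mathbf x$ with at most $B_i$ nonzero entries in each $\mathcal I_i$ and at most $\Psi_i$ in each $\mathcal O_i$. It *samples* the devices with $a_i>0$. A *design* is a random plan whose distribution does not depend on the values of the data.

### C. Distributed Machine Learning Model

Datapoint $j$ has a convex, $L$-Lipschitz, $\beta$-smooth loss $f_j$, in any finite dimension. For a ridge parameter $\mu\ge0$, the global loss is
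$$F(\mathbf w)=\frac1n\sum_jf_j(\mathbf w)+\frac\mu2\|\mathbf w\|^2 .$$
One plan is drawn before training. Sampled device $i$ runs gradient descent on
$$F_i(\mathbf w)=\sum_j\frac{x_{j,i}}{a_i}f_j(\mathbf w)+\frac\mu2\|\mathbf w\|^2$$
with step size $\eta\le1/(\beta+\mu)$. Every $\tau$ steps, the server averages the local models with weights $a_i$. Let $\mathbf w(t)$ be this weighted average at time $t$. Let $\mathbf v(t)$ be gradient descent on $F$ with the same step size and initial point.

**Definition 2** (Gradient mismatch). Let $\mathcal G$ consist of all tuples $\mathbf g=(\mathbf g_1,\dots,\mathbf g_n)$ of Euclidean vectors of norm at most one. Define
$$\zeta(\mathbf x;\mathbf g)=\sum_j\Big(q_j-\frac1n\Big)\mathbf g_j,\qquad \operatorname{err}(\mathbf x)=\sup_{\mathbf g\in\mathcal G}\big(\mathbb E\|\zeta(\mathbf x;\mathbf g)\|^2\big)^{1/2}.$$

The vector $\zeta$ is the normalized form of the mismatch in [1, Definition 1]. Since it depends only on $\mathbf q$, we also write $\operatorname{err}(\mathbf q)$. A standard perturbation argument shows that this quantity governs training.

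**Proposition 1** (Mismatch determines FedL accuracy). *Let $\sigma_t=\eta\sum_{y=0}^{t-1}(1-\eta\mu)^y$. Every design satisfies*
$$\big(\mathbb E\|\mathbf w(t)-\mathbf v(t)\|^2\big)^{1/2}\le L\sigma_t\big(\operatorname{err}(\mathbf x)+2\eta\beta(\tau-1)\big).$$
*If $\mu>0$, the minimizer $\mathbf w_{\mathbf x}$ of $\sum_ia_iF_i$ satisfies*
$$\mathbb EF(\mathbf w_{\mathbf x})-\min F\le\Big(1+\frac\beta\mu\Big)\frac{L^2\operatorname{err}(\mathbf x)^2}{2\mu}.$$
*Over linear losses, the suprema of the two left-hand sides equal $L\sigma_t\operatorname{err}(\mathbf x)$ and $L^2\operatorname{err}(\mathbf x)^2/(2\mu)$.*

*Proof.* See Appendix A. ∎

### D. Joint Sampling and Offloading Optimization

Our problem is
$$(\boldsymbol{\mathcal P}):\qquad \rho(S)=\min\{\operatorname{err}(\mathbf x):\ \text{the design }\mathbf x\text{ always samples at most }S\text{ devices}\}.$$

Let $\mathbf u$ be the uniform probability vector on the datapoints. Then
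$$\|\zeta(\mathbf x;\mathbf g)\|^2=\big\langle\Gamma,(\mathbf q-\mathbf u)(\mathbf q-\mathbf u)^\top\big\rangle,\tag{1}$$
where the Gram matrix $\Gamma$ of $\mathbf g$ ranges over $\mathcal K=\{\Gamma\succeq0:\Gamma_{jj}\le1\}$. The minimum in $\boldsymbol{\mathcal P}$ is attained by compactness. The minimax theorem gives $\rho(S)=\max_{\mathbf g}\min_{\mathbf x}\|\zeta(\mathbf x;\mathbf g)\|$, with the minimum taken over plans that sample at most $S$ devices. Our benchmark is therefore also the worst-case error of exhaustive search with full knowledge of the gradients.

This formulation differs from the program in [1]. It is static, its budgets count datapoints, and its objective is a worst case over the data. It allows weights on datapoints and lets sampled devices transmit. Its global loss counts each original datapoint once.

## III. Developing the Sampling and Offloading Optimizer

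We first treat a given tuple $\mathbf g\in\mathcal G$ and an integer $1\le r\le n$. We remove the need to know $\mathbf g$ in Sec. III-D.

### A. Upper Bound on Device Bias

The following inequality makes the toy example precise.

**Proposition 2** (Good designs have small scattered bias). *Let $\mathbf x$ be a design that samples at most $S$ devices, and let $\mathbf y\in\mathcal G$. Then*
$$\mathbb E\sum_{i:a_i>0}\frac{\|\sum_jx_{j,i}\mathbf y_j\|^2}{a_i}\le S\,\Big\|\frac1n\sum_j\mathbf y_j\mathbf y_j^\top\Big\|_{\rm op}+\sqrt S\,\operatorname{err}(\mathbf x).$$

*Proof.* See Appendix B. ∎

### B. Offloading as a Convex Optimization

Let $\Pi$ be the projection onto the top $r$ eigenvectors of $\frac1n\sum_j\mathbf g_j\mathbf g_j^\top$, or the identity if the dimension is at most $r$. Put $\mathbf g_j^\perp=(I-\Pi)\mathbf g_j$.

To account for the budgets, give each assignment $e$ a vector $\mathbf h_e\in\mathbb R^{2N}$. Its coordinate $i$ is $B_i^{-1/2}$ if $e\in\mathcal I_i$. Its coordinate $N+i$ is $\Psi_i^{-1/2}$ if $e\in\mathcal O_i$. All other coordinates are zero. Write $\mathbf h(\mathbf x)=\sum_ex_e\mathbf h_e$, and let $\mathbf z_e=(\mathbf g_j^\perp,\mathbf h_e)$ for $e=(j,i)$.

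We minimize
$$J(\mathbf x)=\|\zeta(\mathbf x;\mathbf g)\|^2+\|\mathbf h(\mathbf x)\|^2+\frac2r\sum_i\frac{\|\sum_{e\in\mathcal I_i}x_e\mathbf z_e\|^2}{a_i}\tag{2}$$
over *all* probability vectors on the allowed assignments, with $0/0=0$. Each ratio is quadratic over linear, so this is a second-order cone program. It has no integer variables and does not involve $S$.

**Proposition 3** (Value of the relaxation). *For every $S$,*
$$\min J\le6\Big(\rho(S)+\frac{\sqrt S}{r}\Big)^2+\frac2n .$$

*Proof.* See Appendix B. ∎

### C. Offloading-Aware Device Sampling

We round a probability vector $\mathbf x$ in two stages. For $a_i>0$, let $\bar{\mathbf g}_i$ and $\bar{\mathbf z}_i$ be the averages of $\mathbf g_j$ and $\mathbf z_e$ over $e=(j,i)\in\mathcal I_i$, with weights $x_e/a_i$.

**Choosing the devices.** Start from $\xi_i=ra_i$. While at least $2r+2$ coordinates of $\boldsymbol\xi$ are not integers, find a nonzero $\boldsymbol\delta$ supported on those coordinates such that
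$$\sum_i\delta_i=0,\qquad\sum_i\delta_i\Pi\bar{\mathbf g}_i=0,\qquad\Big\|\sum_i\delta_i\bar{\mathbf z}_i\Big\|^2\le2\sum_i\delta_i^2\|\bar{\mathbf z}_i\|^2.\tag{3}$$
Move $\boldsymbol\xi$ along $\boldsymbol\delta$ or $-\boldsymbol\delta$ until another coordinate first becomes an integer. Choose the direction at random so that the move has mean zero. At the end, rescale $\mathbf x$ on each $\mathcal I_i$ to have total weight $\xi_i/r$.

**Choosing the datapoints.** For each $\mathcal O_i$ of positive weight, draw $\Psi_i$ of its assignments independently, in proportion to their current weights. Divide the total weight of $\mathcal O_i$ equally among the draws. Then do the same for each $\mathcal I_i$, with $B_i$ draws.

**Proposition 4** (Rounding). *This procedure runs in polynomial time. It always returns a plan $\hat{\mathbf x}$ that samples at most $3r$ devices, and $\mathbb E\|\zeta(\hat{\mathbf x};\mathbf g)\|^2\le2J(\mathbf x)$.*

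*Proof.* See Appendix C. ∎

### D. Approximation Guarantee

Propositions 3 and 4 give a good plan for any known $\mathbf g$. Running this procedure against an adversary that performs online gradient ascent over $\mathcal K$ gives a design that needs no information about the data.

**Theorem 1** (Upper bound on every network). *Given a network and $1\le r\le n$, a randomized polynomial-time algorithm draws a plan from a design that samples at most $3r$ devices and satisfies*
$$\operatorname{err}(\mathbf x)\le4\min_{S\ge1}\Big(\rho(S)+\frac{\sqrt S}{r}+\frac1{\sqrt n}\Big).$$

**Corollary 1** (Square-root law). *For every network and every $S$, the following are achievable in polynomial time.*

1. *Error at most $8(\rho(S)+n^{-1/2})$, with at most $3\lceil S\sqrt B\rceil$ devices.*
2. *Error at most $12\varepsilon$, with at most $3\lceil\sqrt S/\varepsilon\rceil$ devices, for any given $\varepsilon\ge\max\{\rho(S),n^{-1/2}\}$.*

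*Proof.* See Appendix C for both results. ∎

The processing and transmit budgets are met exactly. The term $n^{-1/2}$ is of the order of the statistical error of the entire dataset.

## IV. Limits of Efficient Device Sampling

### A. Lower Bounds

We now give the algorithm more information than Theorem 1 uses.

**Definition 3** (Accurate planner). Let $A\ge1$. An *$A$-accurate planner* is a randomized algorithm that receives a network, an integer $S$, and a tuple $\mathbf g\in\mathcal G$, and returns a plan with
$$\big(\mathbb E\|\zeta(\mathbf x;\mathbf g)\|^2\big)^{1/2}\le A\big(\rho(S)+n^{-1/2}\big).$$

Corollary 1 gives an $8$-accurate planner that samples $O(S\sqrt B)$ devices.

**Assumption 1** (Strongish planted clique hypothesis [18]). There is $\delta\in(0,1/2)$ for which no randomized algorithm with running time $\nu^{o(\log\nu)}$ distinguishes the following two cases with success probability $2/3$ in each: the random graph $G(\nu,1/2)$, and the same graph with a clique planted on $\lceil\nu^\delta\rceil$ random vertices.

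**Theorem 2** (The factor $\sqrt B$ is optimal). *Let $A$ be any constant, and let $f,\varphi,\alpha$ be computable functions with $\alpha(B)=o(\sqrt B)$. Under Assumption 1, no $A$-accurate planner samples at most $\varphi(S)\alpha(B)$ devices and runs in time $f(S,B)$ times a polynomial in its input size.*

*Proof.* See Appendix E. ∎

**Theorem 3** (A polynomial factor is NP-hard). *There is an absolute constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for no constant $A$ does a polynomial-time $A$-accurate planner sample at most $SB^c$ devices.*

*Proof.* See Appendix F. ∎

Theorem 2 allows arbitrary computation that depends only on $S$ and $B$. It therefore covers training a GCN on exhaustively solved small networks and then applying it to a large one.

### B. Hiding a Cancellation in a D2D Network

Both theorems use a construction that turns a set of vectors $\mathcal V$ into D2D neighborhoods. Vectors that sum to zero yield a design that is accurate for all data. Conversely, on one explicit dataset, a small plan can be accurate only if its vectors nearly cancel.

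**Proposition 5** (Network embedding). *There are absolute constants $C,c_0>0$ with the following property. Let $b\ge16$ and $m\ge Cb^2$ be integers, and put*
$$\theta=b^{-1/4},\qquad\Lambda=\lceil e^{\theta^2m}\rceil,\qquad n_0=\Lambda^6,\qquad K=\Lambda^{16}.$$
*Let $\mathcal V\subset\mathbb R^p$ contain at most $\Lambda$ vectors, each with $\|\mathbf v\|_1\le1$. In time $\mathrm{poly}(\Lambda,p)$, one can randomly generate unit vectors $\mathbf g_1,\dots,\mathbf g_{n_0}$ and sets $T_{\kappa,\mathbf v}\subseteq[n_0]$ of size at most $b$, for $\kappa\in[K]$ and $\mathbf v\in\mathcal V$, such that the following hold.*

*(i) Fix distinct $\mathbf v_1,\dots,\mathbf v_S\in\mathcal V$ with sum zero. With probability $1-O(1/\Lambda)$, there is a random probability vector $\mathbf q$ on $[n_0]$, always supported on $\bigcup_tT_{\kappa,\mathbf v_t}$ for some $\kappa$, with*
$$\operatorname{err}(\mathbf q)\le2/\sqrt b,\qquad\|\mathbb E\mathbf q-\mathbf u\|_1\le4/\Lambda .$$

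*(ii) With probability $1-O(1/\Lambda)$, the mean $\bar{\mathbf g}$ of the $\mathbf g_j$ has norm at most $1/\Lambda$, and the following is true. For every collection $\mathcal C$ of at most $c_0\sqrt b$ pairs $(\kappa,\mathbf v)$, and every $\mathbf q\ge0$ supported on the union of their sets, there are weights $a_{\kappa,\mathbf v}\ge0$ on $\mathcal C$, with sum $\|\mathbf q\|_1$, such that*
$$\Big\|\sum_jq_j\mathbf g_j\Big\|^2\ge\frac1{2\sqrt b}\sum_\kappa\Big\|\sum_{\mathbf v}a_{\kappa,\mathbf v}\mathbf v\Big\|^2.\tag{4}$$

*Proof.* See Appendix D. ∎

## V. Conclusion and Future Work

We showed that a convex program with rounding matches the best sampling and offloading design on every network, using $O(\sqrt B)$ times as many devices. Under Assumption 1, no efficient algorithm can reduce this factor to $o(\sqrt B)$.

The lower bounds are asymptotic, and the hard networks are very large compared with $B$. Special topologies may admit better guarantees. It remains open whether the exponent $1/2$ follows from a worst-case complexity assumption, and whether Theorem 1 extends to link-dependent costs and time-varying graphs. We have not evaluated the algorithm experimentally.

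## Appendix A: Proof of Proposition 1

Write $F_{\mathbf x}=\sum_ia_iF_i$. Each local step increases the distance from a local model to the average by at most $2\eta L$. This distance is therefore at most $2\eta L(\tau-1)$ at all times. By smoothness, $\mathbf w(t+1)$ is within $2\eta^2\beta L(\tau-1)$ of $\mathbf w(t)-\eta\nabla F_{\mathbf x}(\mathbf w(t))$.

The map $\mathbf w\mapsto\mathbf w-\eta\nabla F_{\mathbf x}(\mathbf w)$ is $(1-\eta\mu)$-Lipschitz. With $\mathbf g_j^t=\nabla f_j(\mathbf v(t))/L$, we obtain
$$\|\mathbf w(t+1)-\mathbf v(t+1)\|\le(1-\eta\mu)\|\mathbf w(t)-\mathbf v(t)\|+\eta L\|\zeta(\mathbf x;\mathbf g^t)\|+2\eta^2\beta L(\tau-1).$$
The tuple $\mathbf g^t$ does not depend on $\mathbf x$. Unrolling the recursion and applying Minkowski's inequality gives the first bound.

Let $\mathbf w^*$ minimize $F$, and put $\mathbf g_j=\nabla f_j(\mathbf w^*)/L$. Strong convexity gives
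$$\mu\|\mathbf w_{\mathbf x}-\mathbf w^*\|\le\|\nabla F_{\mathbf x}(\mathbf w^*)\|=L\|\zeta(\mathbf x;\mathbf g)\|.$$
The second bound follows because $F$ is $(\beta+\mu)$-smooth.

For $f_j(\mathbf w)=L\langle\mathbf g_j,\mathbf w\rangle$, we have exactly $\mathbf w(t)-\mathbf v(t)=-L\sigma_t\zeta$ and $F(\mathbf w_{\mathbf x})-\min F=L^2\|\zeta\|^2/(2\mu)$. This proves the last claim. ∎

## Appendix B: Proofs of Propositions 2 and 3

**Proposition 2.** Fix a realization of $\mathbf x$, and let $\bar{\mathbf y}_i=\sum_jx_{j,i}\mathbf y_j/a_i$ for each sampled device. Let $P$ be the projection onto the span of these vectors, so $\operatorname{rank}P\le S$. By Jensen's inequality,
$$\sum_ia_i\|\bar{\mathbf y}_i\|^2=\sum_ia_i\|P\bar{\mathbf y}_i\|^2\le\sum_jq_j\|P\mathbf y_j\|^2=\Big\langle P,\frac1n\sum_j\mathbf y_j\mathbf y_j^\top\Big\rangle+\langle P,Z\rangle,$$
where $Z=\sum_j(q_j-1/n)\mathbf y_j\mathbf y_j^\top$. The first term is at most $S$ times the operator norm in the statement. The second is at most $\sqrt S\|Z\|_F$.

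The matrices $\mathbf y_j\mathbf y_j^\top$ have Frobenius norm at most one, so they form a tuple in $\mathcal G$. Hence $\mathbb E\|Z\|_F\le\operatorname{err}(\mathbf x)$. ∎

**Proposition 3.** Let $\mathbf x$ be an optimal design for $S$ devices, and write $\rho=\rho(S)$. It suffices to bound $\mathbb EJ(\mathbf x)$.

Taking the standard basis as the tuple in Definition 2 gives
$$\mathbb E\|\mathbf q\|^2=\mathbb E\|\mathbf q-\mathbf u\|^2+1/n\le\rho^2+1/n.\tag{5}$$
For any $\mathbf x'$ whose support obeys the budgets, Cauchy–Schwarz on each $\mathcal I_i$ and $\mathcal O_i$ gives
$$\|\mathbf h(\mathbf x')\|^2\le2\|\mathbf x'\|^2.\tag{6}$$
Since $\|\mathbf x\|\le\|\mathbf q\|$, the first two terms of (2) have total expectation at most $3\rho^2+2/n$.

Apply (6) to the restriction of $\mathbf x$ to each $\mathcal I_i$. The sum in (2) is then at most
$$\sum_i\frac{\|\sum_jx_{j,i}\mathbf g_j^\perp\|^2}{a_i}+2\sum_i\frac{\sum_jx_{j,i}^2}{a_i}.$$
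Now apply Proposition 2 twice, to $\mathbf g^\perp$ and to the standard basis. In the first case the operator norm is at most $1/r$, because $\frac1n\sum_j\mathbf g_j\mathbf g_j^\top$ has trace at most one. In the second case it is $1/n\le1/r$. Thus
$$\mathbb EJ(\mathbf x)\le3\rho^2+\frac2n+\frac6r\Big(\frac Sr+\sqrt S\rho\Big)\le6\Big(\rho+\frac{\sqrt S}r\Big)^2+\frac2n.\qquad∎$$

## Appendix C: Proofs of Proposition 4, Theorem 1 and Corollary 1

**Proposition 4.** Suppose that $s\ge2r+2$ coordinates are not integers. Each $\bar{\mathbf z}_i$ is nonzero, because its budget part is nonzero. The Gram matrix of the $s$ vectors $\bar{\mathbf z}_i/\|\bar{\mathbf z}_i\|$ has trace $s$, so more than $s/2\ge r+1$ of its eigenvalues are at most two. After rescaling the coordinates, their eigenvectors span a subspace on which the inequality in (3) holds. The equations in (3) impose at most $r+1$ linear conditions. A suitable $\boldsymbol\delta$ therefore exists and can be found by linear algebra.

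The walk makes at most $N$ moves and preserves $\sum_i\xi_i=r$. It ends with at most $2r+1$ noninteger coordinates. If there are any, at most $r-1$ coordinates are positive integers. In either case at most $3r$ devices remain.

Each coordinate is a martingale confined to $[\lfloor ra_i\rfloor,\lceil ra_i\rceil]$, so its final variance is at most $ra_i$. Orthogonality of martingale increments and (3) give
$$\mathbb E\Big\|\sum_i\Big(\frac{\xi_i}r-a_i\Big)\bar{\mathbf z}_i\Big\|^2\le\frac2{r^2}\sum_i\operatorname{Var}(\xi_i)\|\bar{\mathbf z}_i\|^2\le\frac2r\sum_ia_i\|\bar{\mathbf z}_i\|^2 .$$
The rescaled vector $\mathbf x'$ has mean $\mathbf x$ and leaves $\Pi\zeta$ unchanged. Therefore
$$\mathbb E\big[\|\zeta(\mathbf x';\mathbf g)\|^2+\|\mathbf h(\mathbf x')\|^2\big]\le J(\mathbf x).\tag{7}$$

The two resampling passes are unbiased, preserve the total weight, and can only shrink the support. The output is thus a plan. Condition on $\mathbf x'$, and split $\|\mathbf h(\mathbf x')\|^2=W+U$, where
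$$W=\sum_i\mathbf x'(\mathcal I_i)^2/B_i,\qquad U=\sum_i\mathbf x'(\mathcal O_i)^2/\Psi_i .$$
For any vectors of norm at most one indexed by the assignments, the first pass adds variance at most $U$ to their weighted sum. It therefore increases the expectation of each of $\|\zeta\|^2$ and $W$ by at most $U$. The second pass then increases $\mathbb E\|\zeta\|^2$ by at most $W+U$. The total increase is at most $2\|\mathbf h(\mathbf x')\|^2$, and (7) finishes the proof. ∎

**Theorem 1.** Let $T=n^4$ and $\Gamma_1=0$. For $t=1,\dots,T$:

1. Factor $\Gamma_t$ as the Gram matrix of a tuple in $\mathcal G$.
2. Solve (2) for this tuple and round, obtaining a plan $\mathbf x_t$.
3. Put $M_t=(\mathbf q_t-\mathbf u)(\mathbf q_t-\mathbf u)^\top$, and let $\Gamma_{t+1}$ be the Frobenius projection of $\Gamma_t+(n/\sqrt T)M_t$ onto $\mathcal K$.

Return $\mathbf x_t$ for a uniformly random $t$.

We have $\|M_t\|_F\le1$, and $\|\Gamma\|_F\le n$ on $\mathcal K$. Telescoping $\|\Gamma_t-\Gamma\|_F^2$, as in [19], gives
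$$\sum_t\langle\Gamma-\Gamma_t,M_t\rangle\le n\sqrt T\qquad\text{for all }\Gamma\in\mathcal K .$$
Take expectations and use (1) with Propositions 3 and 4. For every $S$,
$$\operatorname{err}(\mathbf x)^2\le12\big(\rho(S)+\sqrt S/r\big)^2+5/n .$$
This implies the theorem, with enough slack to carry out the convex optimizations to inverse-polynomial accuracy. ∎

**Corollary 1.** Moving all the weight of each datapoint onto one of its assignments in use preserves $\mathbf q$ and the budgets. We may therefore assume $S\le n$.

A plan with $S$ devices has at most $SB$ nonzero $q_j$, so $\|\mathbf q\|^2\ge1/(SB)$. By (5), $(SB)^{-1/2}\le\rho(S)+n^{-1/2}$. For part 1, take $r=\min\{n,\lceil S\sqrt B\rceil\}$, which gives $\sqrt S/r\le\rho(S)+n^{-1/2}$. For part 2, take $r=\lceil\sqrt S/\varepsilon\rceil\le n$. ∎

## Appendix D: Proof of Proposition 5

**Construction.** Draw independent uniform points $\omega_1,\dots,\omega_{n_0}\in\{\pm1\}^m$, and set $\mathbf g_j=\omega_j/\sqrt m$. Draw independent uniform sign matrices $G_1,\dots,G_K\in\{\pm1\}^{m\times p}$. The entries of $G_\kappa\mathbf v$ lie in $[-1,1]$. Define
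$$\mathcal L_{\kappa,\mathbf v}(\omega)=\prod_{l=1}^m\big(1+\theta(G_\kappa\mathbf v)_l\,\omega(l)\big),\qquad Z_{\kappa,\mathbf v}=\frac1{n_0}\sum_j\mathcal L_{\kappa,\mathbf v}(\omega_j).$$
Relative to the uniform measure, $\mathcal L_{\kappa,\mathbf v}$ is the density of independent signs with mean vector $\theta G_\kappa\mathbf v$. Its second moment is at most $(1+\theta^2)^m\le\Lambda$, so
$$\mathbb E(Z_{\kappa,\mathbf v}-1)^2\le\Lambda/n_0=\Lambda^{-5}.\tag{8}$$

Each pair $(\kappa,\mathbf v)$ has $b$ *slots*. Each slot independently receives index $j$ with probability $\mathcal L_{\kappa,\mathbf v}(\omega_j)/(n_0Z_{\kappa,\mathbf v})$. Let $T_{\kappa,\mathbf v}$ be the set of these indices if $Z_{\kappa,\mathbf v}\ge1/2$, and the empty set otherwise. We take $C$ large, so that $\Lambda\ge100b$.

**Part (i).** First consider one $\kappa$. Let $\mathbf q^\kappa$ be the empirical distribution of the $Sb$ slots of the pairs $(\kappa,\mathbf v_t)$. Let $\mathbf p$ be its mean given the points and $G_\kappa$, and let
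$$\tilde p_j=\frac1{Sn_0}\sum_t\mathcal L_{\kappa,\mathbf v_t}(\omega_j).$$
Write $\mathbb E'$ for expectation given the points. We have $\|\mathbf p-\tilde{\mathbf p}\|_1\le\frac1S\sum_t|Z_{\kappa,\mathbf v_t}-1|$. By (8) and Markov's inequality, with probability at least $1-1/\Lambda$,
$$\mathbb E'\|\mathbf p-\tilde{\mathbf p}\|_1^2\le\Lambda^{-4}.\tag{9}$$

The rows of $G_\kappa$ are independent, so $\mathbb E'\tilde{\mathbf p}=\mathbf u$ and
$$\mathbb E'\big[\mathcal L_{\kappa,\mathbf v}(\omega)\mathcal L_{\kappa,\mathbf v'}(\omega')\big]=\prod_l\big(1+\theta^2\langle\mathbf v,\mathbf v'\rangle\,\omega(l)\omega'(l)\big).$$
Expand this product in the characters $\chi_I(\omega)=\prod_{l\in I}\omega(l)$. It follows that the covariance of $\tilde{\mathbf p}$ is $n_0^{-2}$ times the Gram matrix of the vectors
$$\boldsymbol\psi_j=\big(\sqrt{\lambda_{|I|}}\,\chi_I(\omega_j)\big)_{I\ne\emptyset},\qquad\lambda_d=\theta^{2d}\Big\|\frac1S\sum_t\mathbf v_t^{\otimes d}\Big\|^2 .$$
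The zero-sum condition gives $\lambda_1=0$. Hence $\lambda_d\le\theta^4=1/b$ for all $d\ge1$.

The $\boldsymbol\psi_j$ are independent, with $\|\boldsymbol\psi_j\|^2\le\Lambda$ and $\mathbb E\boldsymbol\psi_j\boldsymbol\psi_j^\top=\operatorname{diag}(\lambda_{|I|})$. The matrix $\frac1{n_0}\sum_j\boldsymbol\psi_j\boldsymbol\psi_j^\top$ has mean squared Frobenius deviation at most $\Lambda^2/n_0=\Lambda^{-4}$. With probability $1-O(1/\Lambda)$, its operator norm is therefore at most $1/b+1/\Lambda$. Every $\Gamma\in\mathcal K$ has trace at most $n_0$, so on this event
$$\langle\Gamma,\operatorname{Cov}\tilde{\mathbf p}\rangle\le1/b+1/\Lambda .$$
Sampling the slots adds variance at most $1/b$. Together with (9), this gives, conditionally on the points,
$$\operatorname{err}(\mathbf q^\kappa)^2\le\frac1b+\Big(\sqrt{\tfrac1b+\tfrac1\Lambda}+\Lambda^{-2}\Big)^2\le\frac3b,\qquad\|\mathbb E'\mathbf q^\kappa-\mathbf u\|_1\le\Lambda^{-2}.$$

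Given the points, $\mathbf q^1,\dots,\mathbf q^K$ are i.i.d. Consider the empirical means of $\mathbf q^\kappa$ and of $(\mathbf q^\kappa-\mathbf u)(\mathbf q^\kappa-\mathbf u)^\top$. Each has expected entrywise $\ell_1$ deviation at most $n_0/\sqrt K=\Lambda^{-2}$. With probability $1-O(1/\Lambda)$, both deviations are at most $1/\Lambda$.

Call $\kappa$ bad if some $Z_{\kappa,\mathbf v_t}<1/2$. By (8) and $S\le\Lambda$, with probability $1-O(1/\Lambda)$ at most a fraction $1/\Lambda$ of the indices are bad. Let $\mathbf q=\mathbf q^\kappa$ for a uniformly random $\kappa$ that is not bad. The entries of any $\Gamma\in\mathcal K$ lie in $[-1,1]$, so (1) gives
$$\operatorname{err}(\mathbf q)^2\le\frac{3/b+1/\Lambda}{1-1/\Lambda}\le\frac4b .$$
Also $\|\mathbb E\mathbf q-\mathbf u\|_1\le\Lambda^{-2}+1/\Lambda+2/\Lambda\le4/\Lambda$.

**Part (ii).** The bound on $\bar{\mathbf g}$ follows from $\mathbb E\|\bar{\mathbf g}\|^2=1/n_0$. We will take $c_0\le1$. We may assume $\theta^2\le c_0$, since otherwise $\mathcal C$ is empty.

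Fix $\mathcal C$ and a nonempty subset $\mathcal J$ of its slots, so $|\mathcal J|\le b^{3/2}$. Write $(\kappa_s,\mathbf v_s)$ for the pair that owns slot $s$. Consider an auxiliary law $\mathbb P^*$. Under it, the matrices are drawn as before, and each $s\in\mathcal J$ then independently receives a fresh point $\omega^s$ with density $\mathcal L_{\kappa_s,\mathbf v_s}$.

Under $\mathbb P^*$, the $m$ vectors $X_l=(\omega^s(l))_{s\in\mathcal J}$ are i.i.d. and centered. Let $\Sigma$ be their covariance. For $\mathbf q\in\mathbb R^{\mathcal J}$, put
$$Y(\mathbf q)=\sum_\kappa\Big\|\sum_{s:\kappa_s=\kappa}q_s\mathbf v_s\Big\|^2.$$
Conditioning on the matrices and using $\theta\le1/2$ gives
$$\mathbf q^\top\Sigma\mathbf q\ge\theta^2Y(\mathbf q)+\tfrac34\|\mathbf q\|^2.\tag{10}$$
Apply Hoeffding's lemma, first to the points and then to the matrices:
$$\mathbb E^*e^{\langle\mathbf q,X_l\rangle}\le e^{(\|\mathbf q\|^2+\theta^2Y(\mathbf q))/2}\le e^{\frac23\mathbf q^\top\Sigma\mathbf q}.$$
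Thus $\Sigma^{-1/2}X_l$ is isotropic, with sub-Gaussian norm bounded by an absolute constant.

An $m\times d$ matrix with independent rows of this kind has smallest singular value at least $\sqrt m-C_1(\sqrt d+t)$ with probability at least $1-2e^{-t^2}$, where $C_1$ is absolute [20, Theorem 4.6.1]. Since $m\ge Cb^2$, there is an absolute $c_1\in(0,1]$ such that
$$\frac1m\Big\|\sum_sq_s\omega^s\Big\|^2\ge\frac12\mathbf q^\top\Sigma\mathbf q\qquad\text{for all }\mathbf q,\tag{11}$$
except with $\mathbb P^*$-probability at most $2e^{-c_1m}$.

Return to the actual construction. Let $E$ be the event that all pairs owning a slot of $\mathcal J$ have $Z\ge1/2$, that these slots hold distinct indices, and that the corresponding points violate (11). Points with distinct indices are independent and uniform, so
$$\mathbb P(E)\le\sum_{(j_s)\text{ distinct}}\mathbb E\Big[\mathbf 1\{(\omega_{j_s})_s\text{ violates }(11)\}\prod_s\frac{2\mathcal L_{\kappa_s,\mathbf v_s}(\omega_{j_s})}{n_0}\Big]\le2^{|\mathcal J|}\cdot2e^{-c_1m}.$$

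There are at most $\Lambda^{17}\le e^{34\theta^2m}$ pairs, and hence at most $e^{34c_0m}$ nonempty collections $\mathcal C$. Each has at most $2^{b^{3/2}}$ subsets $\mathcal J$. Set $c_0=c_1/68$. The probability that any of the events $E$ occurs is then at most $2\cdot4^{b^{3/2}}e^{-c_1m/2}\le2/\Lambda$.

Suppose none occurs. Given $\mathcal C$ and $\mathbf q$, choose for each index in the support of $\mathbf q$ one slot that holds it, from a pair of $\mathcal C$ with a nonempty set. Let $a_{\kappa,\mathbf v}$ be the total weight assigned in this way to $(\kappa,\mathbf v)$. Then (10) and (11) give (4). ∎

## Appendix E: Proof of Theorem 2

Suppose that such a planner exists. For an integer $d\ge1$, put $k=4d+1$ and $S=\binom k2$. Since $\alpha(B)=o(\sqrt B)$, we can compute $B\ge16$ for which the planner samples at most
$$r=\Big\lfloor\sqrt B\,\min\Big\{c_0,\frac1{(208A)^2k}\Big\}\Big\rfloor\tag{12}$$
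devices. We let $d$ tend to infinity with the size $\nu$ of the planted clique instance, slowly enough that $k$, $r$, $B$ and $f(S,B)$ are all at most $\log\log\nu$.

**Step 1: A graph product.** This step follows [18]. Let $\ell=\lceil64\log_2\nu/(\delta^2d)\rceil$. Build a $k$-partite graph $H$. Each part consists of $\lceil\nu^{(1-\delta/2)\ell}\rceil$ independent uniform $\ell$-tuples of input vertices. Two tuples in different parts are adjacent if they are disjoint and all pairs between them are edges of the input.

In the planted case, a tuple lies inside the clique with probability at least $\nu^{-(1-\delta)\ell}$. With probability $1-o(1)$, every part contains such a tuple, and the first such tuples of the parts are pairwise disjoint. Then $H$ has a $k$-clique.

In the unplanted case, we claim that with probability $1-o(1)$,
$$\text{no subgraph of }H\text{ on at most }2r\text{ vertices has minimum degree at least }d.\tag{13}$$

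First, for every $s\le2r$, any $s$ tuples together contain at least $\delta s\ell/4$ input vertices. A given choice fails with probability at most $\nu^{\delta s\ell/4}(s\ell/\nu)^{s\ell}$. The total failure probability is therefore at most $\sum_s[2k(s\ell\nu^{-\delta/4})^\ell]^s=o(1)$.

Fix tuples with this property. Consider a candidate graph on $s\le2r$ of them that has minimum degree at least $d$ and joins only disjoint tuples. It involves at least $\delta s\ell/4$ input vertices, each of which must have at least $\delta d\ell/4$ specified neighbors. It thus requires at least $\delta^2ds\ell^2/32\ge2s\ell\log_2\nu$ specified edges, and is present with probability at most $\nu^{-2s\ell}$. There are at most $(k\nu^\ell)^s2^{s^2}$ candidates. A union bound proves (13).

**Step 2: From edges to vectors.** Let $\mathbf e$ denote standard basis vectors. For distinct parts $i,i'$, define
$$\mathbf s_{i,i'}=\mathbf e_{i'}-\frac1{k-1}\sum_{l\ne i}\mathbf e_l\in\mathbb R^k .$$
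For each edge of $H$, joining $y$ in part $i$ to $y'$ in part $i'$, put in $\mathcal V$ the vector
$$\mathbf v=\tfrac14\big(\mathbf e_y\otimes\mathbf s_{i,i'}+\mathbf e_{y'}\otimes\mathbf s_{i',i}\big).$$
Then $\|\mathbf v\|_1\le1$, and the $S$ vectors of a $k$-clique sum to zero.

Assume (13). Take weights $a_{\mathbf v}\ge0$ with total $W$ on $r'\le r$ edges, and let $\mathbf z=\sum_{\mathbf v}a_{\mathbf v}\mathbf v$. Let $W_{y,l}$ be the weight of the edges from $y$ to part $l$, and let $\bar W_y$ be its average over the $k-1$ other parts. The corresponding coordinate of $4\mathbf z$ is $W_{y,l}-\bar W_y$.

By (13), repeatedly deleting a vertex of smallest degree orients these edges with all out-degrees at most $d$. The edges leaving $y$ have weight at most $d\bar W_y+\sum_l|W_{y,l}-\bar W_y|$. Summing over $y$ gives
$$W\le\frac{2dW}{k-1}+4\|\mathbf z\|_1=\frac W2+4\|\mathbf z\|_1 .$$
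Since $\mathbf z$ has at most $2r'k$ nonzero coordinates,
$$\|\mathbf z\|^2\ge\frac{W^2}{128kr'}.\tag{14}$$

**Step 3: From vectors to a network.** Apply Proposition 5 with $b=B$ and the smallest admissible $m$. Create $n_0$ stragglers, each owning one datapoint and having a transmit budget that never binds. For each $(\kappa,\mathbf v)$, create a device with no data and with processing budget $B$, whose in-neighbors are the owners of $T_{\kappa,\mathbf v}$.

Run the planner on this network with $S$ and $\mathbf g$. Answer "planted" if and only if its plan has $\|\zeta\|\le12A/\sqrt B$. If the network has no allowed assignment, answer "unplanted".

In the planted case, Proposition 5(i) gives $\rho(S)+n_0^{-1/2}\le3/\sqrt B$ with probability $1-o(1)$. By Markov's inequality, we answer correctly with probability at least $15/16-o(1)$.

In the unplanted case, (13) and Proposition 5(ii) hold with probability $1-o(1)$. Consider any plan with at most $r$ devices. Suppose it samples $r_\kappa$ devices with index $\kappa$, and let $W_\kappa=\sum_{\mathbf v}a_{\kappa,\mathbf v}$ in (4). By (14) and Cauchy–Schwarz,
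$$\Big\|\sum_jq_j\mathbf g_j\Big\|^2\ge\frac1{256k\sqrt B}\sum_{\kappa:r_\kappa>0}\frac{W_\kappa^2}{r_\kappa}\ge\frac1{256kr\sqrt B}\ge\frac{(13A)^2}B,$$
where the last step uses (12). Hence $\|\zeta\|\ge13A/\sqrt B-1/\Lambda>12A/\sqrt B$, and we answer correctly.

Finally, $\Lambda=O(|\mathcal V|)+e^{O(B^{3/2})}$. The total running time is therefore $\nu^{O(\ell)}=\nu^{o(\log\nu)}$, which contradicts Assumption 1. ∎

## Appendix F: Proof of Theorem 3

We use Label Cover. An instance is a bipartite graph in which each edge $\gamma$ carries a map $\pi_\gamma$ from left labels to right labels. A labeling satisfies $\gamma$ if $\pi_\gamma$ sends its left label to its right label.

By [21], [22], there is $c_2>0$ such that, for every fixed $t$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $2^{-c_2t}$ of the edges. This holds with at most $7^t$ labels, left degree $3^t$, and right degree $5^t$. Replace each left vertex by $3^t$ copies and each right vertex by $5^t$ copies, joining all copies of adjacent vertices. This preserves the optimum and makes the graph regular of degree $\Delta=15^t$. Let the resulting graph have $S$ vertices and $M=S\Delta/2$ edges. We may assume that $M$ is large.

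**The network.** Put $\alpha=2^{c_2t/2}/16$ and $b=\lceil C_2A^4\alpha^2\rceil$, where $C_2$ is a large absolute constant, and let $B=\Delta b$. For large fixed $t$, we have $\alpha\ge B^c$ with an absolute $c>0$, and $16\alpha\le c_0\sqrt b$.

Apply Proposition 5 to $\mathcal V=\{\pm\mathbf e_l:l\text{ a right label}\}$, with the smallest admissible $m$ for which $\Lambda\ge M$. Give each edge its own copy of the $n_0$ datapoints, owned by stragglers as in Appendix E. Create one device with budget $B$ for every vertex $y$, every label $l$, and every choice of indices $(\kappa_\gamma)_{\gamma\ni y}$. In copy $\gamma$, this device can receive $T_{\kappa_\gamma,\mathbf v}$, where $\mathbf v=\mathbf e_{\pi_\gamma(l)}$ if $y$ is a left vertex and $\mathbf v=-\mathbf e_l$ otherwise. The network has size polynomial in $M$. Datapoint $j$ of copy $\gamma$ gets the vector $(1,\mathbf g_j)/2$, placed in a block of coordinates reserved for $\gamma$.

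With probability $1-o(1)$, Proposition 5(ii) holds, and Proposition 5(i) holds for every pair $\pm\mathbf e_l$. Assume this.

**Satisfiable instances.** Fix a satisfying labeling. For each edge, independently draw the vector $\mathbf q$ of part (i) for its right label, and give that copy weight $1/M$. One device per vertex realizes this plan. Variances add across the copies, so
$$\rho(S)^2\le\frac4{bM}+\frac{16}{\Lambda^2}\le\frac5{bM}.$$
Also $n=Mn_0\ge bM$. By Markov's inequality, the planner returns a plan with $\|\zeta\|^2\le256A^2/(bM)$ with probability at least $15/16$.

**Instances of value at most $2^{-c_2t}$.** Consider any plan with at most $\alpha S$ devices. Vertices with more than $8\alpha$ sampled devices touch at most $M/4$ edges. Call a remaining edge consistent if the labels of some two sampled devices at its endpoints satisfy it. Choosing a random sampled label at each vertex satisfies each consistent edge with probability at least $1/(64\alpha^2)$. There are therefore at most $64\alpha^22^{-c_2t}M=M/4$ consistent edges.

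At least $M/2$ edges thus meet at most $16\alpha$ sampled devices and have no label that occurs with both signs. Let $W$ be the weight of the plan on the copy of such an edge.

- If $W<1/(2M)$, the first coordinate of its block of $\zeta$ has magnitude at least $1/(4M)$.
- Otherwise, (4) gives $\|\sum_jq_j\mathbf g_j\|^2\ge W^2/(32\alpha\sqrt b)$ on this copy. The term $\bar{\mathbf g}/M$ subtracted in $\zeta$ has norm at most $1/(\Lambda M)$, which is negligible for large $M$.

In both cases the block has squared norm $\Omega(1/(\alpha\sqrt bM^2))$, with an absolute implied constant. Hence $\|\zeta\|^2=\Omega(1/(\alpha\sqrt bM))$. For $C_2$ large enough, this exceeds $256A^2/(bM)$.

The planner therefore decides Label Cover in randomized polynomial time, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
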